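\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\epsilon}
\newcommand{\st}{\mathfrak s}
\newcommand{\Rr}{R_T^{\mathrm{real}}}
\newcommand{\Ru}{R_T^{\mathrm{unif}}}

\title{Attack-Resistant Fairness for Convex Reward Classes:\\ Minimax Regret and the Price of Uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
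A contextual bandit policy is uniformly fair if, at every context at once, it favors one arm over another only when that arm is truly better. It is attack-resistant if this remains true under budgeted corruption of the rewards. These requirements have been analyzed for linear and H\"older rewards. We treat every convex reward class, with an arbitrary unknown context distribution. One quantity, the corrupted star number, determines the minimax regret up to logarithmic factors when fairness is required at the realized contexts. It does the same for uniform fairness whenever the contexts have polynomial covering numbers. For Sobolev rewards, the resulting price of fairness is a power of the horizon. For richer context spaces, uniformity has a price of its own. With $d$-dimensional linear rewards, horizon $T$ and budget $C$, it raises the minimax regret from $\sqrt{dT}+dC$ to $d\sqrt T+dC$. For symmetric classes we find the exact range of this price: a regret exponent $\frac{1+a}{2+a}$ can become any exponent up to $\frac{1+2a}{2+2a}$, and no larger one.
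\end{abstract}

\section{Introduction}

A platform that routes viewers to creators, or jobs to workers, must learn whom to select while it is already selecting. Merit-based fairness \cite{joseph16} restricts this process: one participant may be chosen with higher probability than another only if its expected reward for the current request is higher. Every preference must therefore be backed by statistical evidence.

Zhang and Wang \cite{zw26} strengthened this requirement in two ways for i.i.d.\ contexts. They require it \emph{uniformly}, including at contexts that never arrive. They also require it to survive an adversary who alters the observed rewards by a total of $C$. They obtain optimal or nearly optimal regret for linear and H\"older rewards, under conditions on the context distribution and the decision regions. In both models, fairness without corruption costs only logarithmic factors.

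Their two analyses rely on least squares and on local polynomials. They do not say what happens if the platform instead assumes that rewards are monotone or lie in a kernel space, or if the contexts are high-dimensional. We ask three questions. \emph{Which property of a reward model determines the regret of attack-resistant fair learning? Is fairness always nearly free for smooth rewards? And does it cost anything to protect the contexts that never arrive?}

We answer the first question with a formula that applies to every convex class. The answer to the second is no. The answer to the third is that uniformity costs only logarithmic factors for low-dimensional contexts, but can change the exponent of the regret in general. For symmetric classes we determine exactly how large this change can be.

\subsection{Main Contributions}

\subsubsection{A Minimax Formula for Every Convex Class.}
The corrupted star number $\st(\eps,C)$ is the length of the longest list of contexts in which each reward can be moved by $\eps$ while noise and corruption hide the change at the other contexts. With $K$ arms, the minimax regret under fairness at the realized contexts is, up to logarithmic factors,
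\[
\sup_{0<\eps\le 1/K} K\eps\,\min\{T,\;K\,\st(\eps,C)\}.
\]
The upper and lower bounds hold for each class separately and match jointly in $T$, $K$ and $C$ (Theorems \ref{thm:upper} and \ref{thm:lower}). No entropy of the reward class appears. The same formula governs uniform fairness when the contexts have polynomial covering numbers, and it extends to margin conditions. Table \ref{tab} lists examples. For the Sobolev class $W^{1,2}[0,1]$, fairness raises the regret from $\widetilde O(T^{2/3})$ to $\widetilde\Theta(T^{3/4})$.

\subsubsection{The Price of Uniformity.}
Suppose that a symmetric class has effective dimension $D$ at resolution $\eps$. Certifying rewards to accuracy $\eps$ at the realized contexts takes about $D/\eps^2$ uncorrupted samples. We show that about $D^2/\eps^2$ samples always suffice for a uniform certificate, whatever the context space (Theorem \ref{thm:sym}). The square cannot be improved, and every intermediate power occurs (Theorems \ref{thm:linear} and \ref{thm:range}).

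\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Reward class & $D(\eps)$ & Realized fairness & Uniform fairness\\
\midrule
Affine on $[-1,1]^d$ & $d$ & $\sqrt{dT}+dC$ & $d\sqrt T+dC$\\
$\beta$-H\"older on $[0,1]^d$ & $\eps^{-d/\beta}$ & $T^{\frac{\beta+d}{2\beta+d}}+C^{\frac{\beta}{\beta+d}}T^{\frac{d}{\beta+d}}$ & same\\
Sobolev $W^{\kappa,p}$, $\beta=\kappa-d/p$ & $\eps^{-d/\beta}$ & $T^{\frac{\beta+d}{2\beta+d}}+C^{\frac{\beta}{\beta+d}}T^{\frac{d}{\beta+d}}$ & same\\
Nondecreasing on $[0,1]$ & $1/\eps$ & $T^{2/3}+\sqrt{CT}$ & same\\
\bottomrule
\end{tabular}
\caption{Minimax regret for two arms with no margin condition, up to logarithmic factors and capped at $T$. The dimension $d$ may grow with $T$ in the first row and is fixed in the others.}\label{tab}
\end{table}

\subsubsection{Technical Mechanisms.}
For a class without symmetry, the best certificate at a context depends on the unknown reward function. A fixed-length interval may then be useless, as it is for monotone functions. We use different affine statistics for the two ends of the interval. Its expected length is then affine in the reward function, so a minimax argument gives one choice of weights that is short on average for the whole class. A leave-one-out construction removes any need to know the context distribution.

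\subsection{Related Work}

\textbf{Fairness in Sequential Decision-Making.}
Our model is that of \cite{zw26}. The closest result for general classes is due to Joseph et al.\ \cite{joseph16}, who relate fair learning with adversarial contexts to KWIK learning. Their reductions lose polynomial factors and do not address corruption or uniformity. We use their device of chaining confidence intervals. Our lower bound combines their ladder of nearly tied arms with the idea, from \cite{zw26}, of an attack that disguises a tie. Other recent minimax results concern different criteria, such as Lipschitz fairness across contexts \cite{xue26} and $p$-mean welfare \cite{sarkar26}.

\textbf{Star Numbers.}
Hanneke and Yang \cite{hy15} introduced the star number in active learning. Foster et al.\ \cite{foster21} gave scale-sensitive versions and used them to study gap-dependent regret without fairness; their upper bounds also involve the size of the class. Our effective dimension $D(\eps)$ is a variant of their value function star number. The corrupted star number additionally records the noise level and the attack budget.

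\textbf{Confidence Intervals and Bands.}
Donoho \cite{donoho94} linked affine intervals for one linear functional to a modulus of continuity, and Armstrong and Koles\'ar \cite{ak18} developed the one-sided theory. Adaptive intervals and bands under particular shape constraints appear in \cite{dumbgen03,clx13}. We build on the duality in \cite{donoho94,ak18}, on the leave-one-out argument of \cite{hlw94}, and on the boosting of abstaining predictors, as in \cite{klmz17}.

\subsection{Notation and Organization}
We write $[n]=\{1,\dots,n\}$, $B_1,B_2$ for the unit balls of $\ell_1,\ell_2$, and $|I|$ for the length of an interval. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the margin parameters and, in examples, on the parameters declared fixed. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of logarithms. We assume that the suprema and sets below are measurable, which is automatic for countable context spaces.

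Section \ref{sec:prelim} sets up the model, Section \ref{sec:convex} gives the minimax formula, and Section \ref{sec:unif} studies uniformity. Section \ref{sec:concl} discusses limitations. All proofs are in the supplement.

\section{Preliminaries}\label{sec:prelim}

There are $K\ge2$ arms and $T\ge32K$ rounds. The learner knows a class $\cF$ of functions from a context space $\cX$ to $[0,1]$.

\begin{assumption}\label{as:convex}
The class $\cF$ is convex and contains the constant functions $0$ and $1$.
\end{assumption}

This assumption is in force throughout. An instance consists of a distribution $P$ on $\cX$ and functions $f_1,\dots,f_K\in\cF$, all unknown. In round $t$, a context $x_t\sim P$ arrives independently of the past. The policy draws an arm $\pi_t$ from a distribution $p_t(\cdot\mid x_t)$, where the rule $p_t$ is determined by the history. It observes
\[
y_t=f_{\pi_t}(x_t)+\xi_t+c_t .
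\]
The noises $\xi_t$ are independent standard Gaussians; our upper bounds use only their sub-Gaussian tails. The attacker knows the instance and chooses $c_t$ after seeing the history, $x_t$ and $\pi_t$. It must satisfy $\sum_t|c_t|\le C$ on every path. As in \cite{zw26}, the learner knows $C$. The regret is
\[
R_T=\EE\sum_{t=1}^T\Big(\max_kf_k(x_t)-f_{\pi_t}(x_t)\Big).
\]

\begin{definition}
The rule $p_t$ is \emph{fair at $x$} if $p_t(j\mid x)>p_t(k\mid x)$ implies $f_j(x)>f_k(x)$ for all arms $j,k$. A policy is \emph{uniformly fair} if, for every instance and every attack, with probability at least $1-1/T$ each $p_t$ is fair at every $x\in\cX$. It is \emph{realized-fair} if the same holds with each $p_t$ required to be fair only at $x_t$.
\end{definition}

Let $\gamma(x)$ be the smallest nonzero value of $|f_j(x)-f_k(x)|$, with $\gamma(x)=\infty$ if all arms tie. Fix $\alpha\ge0$ and $C_0\ge1$.

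\begin{assumption}[Margin Condition]\label{as:margin}
$P\{x:\gamma(x)\le u\}\le C_0u^\alpha$ for all $u>0$.
\end{assumption}

The condition is void when $\alpha=0$, which is our main case. For $\alpha>0$, a hard instance needs somewhere to put its remaining probability. We therefore adjoin to $\cX$ an idle context $\bot$ and set $g(\bot)=1/2$ for all $g\in\cF$. Our lower bounds use $\bot$ only when $\alpha>0$.

Let $\Rr$ and $\Ru$ be the minimax regrets of realized-fair and uniformly fair policies. Fairness is required on all instances, and the regret is maximized over attacks and over the instances satisfying Assumption \ref{as:margin}. Clearly $\Rr\le\Ru$.

\section{Robust Fairness for Convex Reward Classes}\label{sec:convex}

\subsection{The Corrupted Star Number}

\begin{definition}
Contexts $x_1,\dots,x_M$, not necessarily distinct, and functions $f,g_1,\dots,g_M\in\cF$ form an \emph{$(\eps;r,b)$-star} of size $M$ if, for every $i$,
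\[
|g_i(x_i)-f(x_i)|\ge\eps,\qquad \big(g_i(x_j)-f(x_j)\big)_{j\ne i}\in rB_2+bB_1 .
\]
The \emph{corrupted star number} $\st(\eps,C)$ is the supremum of the sizes of $(\eps;1,C)$-stars. The \emph{effective dimension} $D(\eps)$ is the supremum of the sizes of $(\eps;\eps/2,0)$-stars.
\end{definition}

Noise hides the $\ell_2$ part of $g_i-f$, and the attacker can erase the $\ell_1$ part. Both quantities are nonincreasing in $\eps$; for $D$ this follows by shrinking $g_i$ towards $f$. The next proposition makes $\st$ easy to compute in examples.

\begin{proposition}\label{prop:dim}
For $0<\eps\le1$, we have $\st(\eps,C)\ge D(\eps)/(4\eps^2)\ge1/(4\eps^2)$, and
\[
\frac{D(\eps)}{\eps^2}+\frac{C\sqrt{D(\eps)}}{\eps}\ \lesssim\ \st(\eps,C)\ \lesssim\ \frac{D(\eps)}{\eps^2}+\frac{C\,D(\eps)}{\eps}.
\]
If an $(\eps;0,0)$-star of size $M$ exists, then $\st(\eps,C)\ge \frac M2(\eps^{-2}+C/\eps)$.
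\end{proposition}

For a nonincreasing function $\Lambda(\eps)\ge1$, possibly constant, define
\[
S_\Lambda(\eps)=\Lambda(\eps)\,\st\Big(\eps,\frac{C}{\Lambda(\eps)}\Big),\qquad
\Phi_T(\Lambda)=\sup_{0<\eps\le1/K}K\eps\min\{T\eps^\alpha,\;KS_\Lambda(\eps)\}.
\]
The factor $\Lambda$ will pay for a union bound. For constant $\Lambda$ we have $\Phi_T(\Lambda)\le\Lambda\Phi_T(1)$.

\subsection{Fair Algorithm}

The algorithm is built from procedures that give short confidence intervals on half of the contexts.

\begin{definition}\label{def:cert}
An \emph{$\eps$-certifier of size $m$} maps observations $(x_j,y_j)_{j\le m}$ to closed intervals $I(x)$, $x\in\cX$, with the following property. Let the $x_j$ be i.i.d.\ from any distribution $Q$, and let $y_j=f(x_j)+\xi_j+c_j$. Here $f\in\cF$, the vector $\xi$ is standard Gaussian and independent of the contexts, and $c$ is any random vector with $\|c\|_1\le C$. Then
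\begin{itemize}
\item[(a)] $\PP(f(x)\notin I(x))\le T^{-4}$ for each fixed $x$;
\item[(b)] $\EE\,Q\{x:|I(x)|>18\eps\}\le1/2$.
\end{itemize}
The certifier is \emph{uniform} if, in addition, $\PP(f(x)\notin I(x)\text{ for some }x)\le T^{-4}$.
\end{definition}

Let $\cE=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$ and $J=\lceil\log_2T\rceil$.

\begin{algo}[Fair Cascade]\label{alg}
The input is an $\eps$-certifier of size $m(\eps)$ for each $\eps\in\cE$. Set $\cK_1(x)=[K]$ for all $x$. For $q=1,2,\dots$, until round $T$:
\begin{enumerate}
\item For $n_q=2^{q-1}$ rounds, draw $\pi_t$ uniformly from $\cK_q(x_t)$. These rounds form epoch $q$.
\item For each arm $k$ and each $\eps\in\cE$, set $U_0=\cX$ and scan this epoch's observations of arm $k$ in order. For $j=1,\dots,J$, take the next $m(\eps)$ observations whose contexts lie in $U_{j-1}$, and stop if too few remain. Apply the certifier to this batch to obtain intervals $I_j$, and set $U_j=\{x\in U_{j-1}:|I_j(x)|>18\eps\}$.
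\item Let $I_{q,k}(x)$ be the intersection of $[0,1]$ with all the intervals at $x$ obtained for arm $k$ in Step 2.
\item Link two arms of $\cK_q(x)$ if their intervals $I_{q,\cdot}(x)$ intersect. Let $\cK_{q+1}(x)$ be the connected component whose intervals lie highest. If one of these intervals is empty, set $\cK_{q+1}(x)=\cK_q(x)$.
\end{enumerate}
\end{algo}

A certifier of size larger than $T$ is never called. At such scales, including those where the prescribed size is infinite, nothing needs to be constructed.

\subsection{Fairness Guarantee and Regret Analysis}

\begin{proposition}\label{prop:red}
Algorithm \ref{alg} is realized-fair, and it is uniformly fair if its certifiers are uniform. If $m(\eps)\lesssim S_\Lambda(\eps)\log T$ for all $\eps\in\cE$, then under Assumption \ref{as:margin},
\[
R_T\lesssim K^\alpha(\log T)^4\,\Phi_T(\Lambda).
\]
\end{proposition}

Define the \emph{diameter} of $\Gamma\subseteq\cX$ as $\sup\{|g(x)-g(x')|:g\in\cF,\ x,x'\in\Gamma\}$. Let $N(\eta)$ be the least number of sets of diameter at most $\eta$ that partition $\cX$. This number counts contexts rather than reward functions. For a H\"older class in fixed dimension, for example, $\log N(1/T)\lesssim\log T$.

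\begin{proposition}\label{prop:cert}
For each $\eps\in\cE$ there is an $\eps$-certifier of size $\lesssim S_\Lambda(\eps)\log T$ with $\Lambda=\log T$. There is a uniform one with $\Lambda=\log(TN(1/T))$.
\end{proposition}

The two propositions give the upper half of our main result.

\begin{theorem}[Upper Bound for Convex Classes]\label{thm:upper}
For every class satisfying Assumption \ref{as:convex} and every $C\ge0$,
\[
\Rr\lesssim K^\alpha(\log T)^5\,\Phi_T(1),\qquad
\Ru\lesssim K^\alpha(\log T)^4\,\Phi_T\big(\log(TN(1/T))\big).
\]
\end{theorem}

The policy uses neither $P$ nor the margin parameters.

\subsection{Price of Fairness and Optimality Analysis}

\begin{theorem}[Lower Bound for Convex Classes]\label{thm:lower}
For every class satisfying Assumption \ref{as:convex} and every $C\ge0$,
\[
1+\Rr\gtrsim(\log T)^{-1-\alpha}\,\Phi_T(1).
\]
This regret is incurred on an instance in which no reward is actually corrupted.
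\end{theorem}

Hence $\Rr=\widetilde\Theta(\Phi_T(1))$, for all $K$ when $\alpha=0$ and for fixed $K$ when $\alpha>0$. The same holds for $\Ru$ whenever $\log N(1/T)$ is polylogarithmic in $T$.

By Proposition \ref{prop:dim}, for fixed $K$ the corruption term in $\Phi_T(1)$ is $O(C)$ when $D$ is bounded. When $\alpha=0$ and $D$ grows polynomially, that term necessarily couples $C$ with $T$. The contrast between the linear and smooth models in \cite{zw26} is thus a general phenomenon.

We now evaluate the formula for three classes of $[0,1]$-valued functions. The H\"older class on $[0,1]^d$ is defined by Taylor remainders bounded by $\|x-x'\|^\beta$. The Sobolev class consists of the continuous functions on $[0,1]^d$ whose weak derivatives of integer order $\kappa$ have $L^p$ norm at most one. Here $1\le p<\infty$, and $\beta=\kappa-d/p$ is assumed positive and not an integer. The monotone class consists of the nondecreasing functions on $[0,1]$.

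\begin{corollary}\label{cor:ex}
Fix $K$ and the parameters of the class, and let $C\le T$. Put $a=d/\beta$ for the H\"older and Sobolev classes and $a=1$ for the monotone class. Then both $\Rr$ and $\Ru$ are
\[
\widetilde\Theta\Big(T^{\frac{1+a}{2+a+\alpha}}+C^{\frac{1+\alpha}{1+a+\alpha}}\,T^{\frac{a}{1+a+\alpha}}\Big).
\]
For the Sobolev class with $\alpha=C=0$, the fair rate is therefore $T^{(\beta+d)/(2\beta+d)}$, while a policy with no fairness constraint attains $\widetilde O(T^{(\kappa+d)/(2\kappa+d)})$.
\end{corollary}

Since $\beta<\kappa$, the price of fairness for Sobolev rewards is a power of $T$. Such a class permits a narrow spike anywhere, but not everywhere at once. A regret minimizer can afford to miss a few spikes. A fair policy must rule out a spike wherever it expresses a preference.

For H\"older rewards and $\alpha=0$, the corollary gives the rate of \cite{zw26} evaluated at $\alpha=0$, without their density, regularity or boundary-growth conditions. For $\alpha>0$, their conditions define a smaller problem with a faster rate, which our formula does not recover.

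\section{The Price of Uniformity}\label{sec:unif}

The second bound of Theorem \ref{thm:upper} deteriorates when the context space is rich. We now show that some loss is unavoidable, and that it is limited. Call $\cF$ \emph{symmetric} if $g\in\cF$ implies $1-g\in\cF$. The affine, H\"older and Sobolev classes are symmetric.

\subsection{An Upper Bound for Arbitrary Context Spaces}

\begin{theorem}\label{thm:sym}
If $\cF$ is symmetric, then
\[
\Ru\lesssim K^\alpha(\log T)^4\,\Phi_T(\Lambda),\qquad
\Lambda(\eps)=\log T+\min\{\log N(\eps),\;D(\eps)\log T\}.
\]
\end{theorem}

By Proposition \ref{prop:dim}, this choice gives $S_\Lambda(\eps)\lesssim D(\eps)^2\eps^{-2}\log T+CD(\eps)/\eps$. Uniformity therefore at most squares the effective dimension in the statistical term. The reason is that a random set of $O(D(\eps))$ contexts approximately spans most of the others. Only $\exp(\widetilde O(D(\eps)))$ different statistics are then needed.

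\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:linear}
Let $K=2$ and $\alpha=0$, and let $\cF$ be the class of affine functions from $[-1,1]^d$ to $[0,1]$. Uniformly in $d$ and $C$,
\[
\Rr=\widetilde\Theta\big(\min\{T,\sqrt{dT}+dC\}\big),\qquad
\Ru=\widetilde\Theta\big(\min\{T,d\sqrt T+dC\}\big).
\]
\end{theorem}

Without corruption, a realized-fair policy thus starts to learn after about $d$ rounds. A uniformly fair policy needs about $d^2$. In nonparametric classes this gap changes the exponent of $T$.

\begin{theorem}[Range of the Price of Uniformity]\label{thm:range}
Let $K=2$ and $\alpha=C=0$, and fix $a,a'>0$. There is a symmetric class satisfying Assumption \ref{as:convex} with
\[
\Rr=\widetilde\Theta\big(T^{\frac{1+a}{2+a}}\big)\quad\text{and}\quad
\Ru=\widetilde\Theta\big(T^{\frac{1+a'}{2+a'}}\big)
\]
if and only if $a\le a'\le2a$.
\end{theorem}

\section{Conclusions and Discussion}\label{sec:concl}

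For convex reward classes, the regret of attack-resistant fair learning depends on how many rewards can each be altered without detection. The corrupted star number measures this and yields the minimax rate class by class. It shows that fairness can have a polynomial price for smooth rewards. Uniformity adds a second price, which is logarithmic for low-dimensional contexts and at most squares the effective dimension of a symmetric class.

Several questions remain open. For a given class with very large covering numbers, our bounds bracket $\Ru$ but need not determine it. We do not know whether Theorem \ref{thm:sym} holds without symmetry. Our rates are worst-case over context distributions and assume a known budget. Finally, the certifiers solve convex programs over $\cF$, and we make no general claim about their running time.

\appendix
\section*{Supplemental Material}
\section{Technical Proofs}

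We use the minimax theorem \cite{sion58} in the following form. If a function on a product of two finite-dimensional convex sets is affine in each argument, and one of the sets is compact, then its infimum and supremum can be exchanged.

\subsection{Supporting Lemmas}

Any subcollection of a star is a star. By convexity, we may \emph{normalize} a star so that $|g_i(x_i)-f(x_i)|=\eps$ for all $i$.

\begin{lemma}[Thinning]\label{lem:thin}
For $0<p\le1$, an $(\eps;r,b)$-star of size $M$ contains an $(\eps;2r\sqrt p,4bp)$-star of size at least $pM/2$.
\end{lemma}

\begin{proof}
Write the $i$th vector as $u_i+v_i$, with $\|u_i\|_2\le r$ and $\|v_i\|_1\le b$. Keep each index independently with probability $p$, and condition on keeping $i$. By Markov's inequality, the kept part of $u_i$ has squared norm above $4pr^2$ with probability at most $1/4$. Likewise, the kept part of $v_i$ has $\ell_1$ norm above $4pb$ with probability at most $1/4$. The expected number of kept indices with neither failure is thus at least $pM/2$.
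\end{proof}

\begin{lemma}\label{lem:mono}
(i) For integers $n\ge1$, $\st(\eps/n,C)\ge n\,\st(\eps,C)$. Consequently $\st(u,C)\le2(\eps/u)\st(\eps,C)$ for $u\ge\eps$.

(ii) If $1\le\lambda\le\lambda'$, then $\lambda\,\st(\eps,C/\lambda)\le8\lambda'\st(\eps,C/\lambda')$.
\end{lemma}

\begin{proof}
For (i), repeat each context $n$ times and replace $g_i$ by $f+(g_i-f)/n$. The $\ell_1$ part keeps its norm. Assign the other $n-1$ copies of $x_i$ to the $\ell_2$ part. Its squared norm is then at most $1/n+(n-1)/n^2\le1$. The consequence follows with $n=\lfloor u/\eps\rfloor$. For (ii), apply Lemma \ref{lem:thin} with $p=\lambda/(4\lambda')$.
\end{proof}

In particular, $1\le\lambda\lesssim\Lambda(\eps)$ implies $\lambda\,\st(\eps,C/\lambda)\lesssim S_\Lambda(\eps)$. Also,
\begin{equation}\label{eq:mono}
\eps S_\Lambda(\eps)\le8\eps_0S_\Lambda(\eps_0)\qquad\text{for }\eps\ge\eps_0\text{ in }\cE.
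\end{equation}

\begin{lemma}\label{lem:rank}
Suppose that, on a set $\Gamma\subseteq\cX$, every difference of two members of $\cF$ is uniformly within $\eps/(8\sqrt n)$ of an element of a fixed $n$-dimensional linear space. Then fewer than $2n$ contexts of an $(\eps;\eps/2,0)$-star lie in $\Gamma$.
\end{lemma}

\begin{proof}
Otherwise take $2n$ such contexts. Let row $i$ of a matrix $G$ list the values at these contexts of the approximation to $g_i-f$, divided by $g_i(x_i)-f(x_i)$. Each row of $G-\mathrm{Id}$ has norm at most $1/2+\sqrt2/8<1/\sqrt2$, so $\|G-\mathrm{Id}\|_F^2<n$. But the kernel of $G$ has dimension at least $n$, which forces $\|G-\mathrm{Id}\|_F^2\ge n$.
\end{proof}

\subsection{Proofs in Section \ref{sec:convex}}

\subsubsection{Proof of Proposition \ref{prop:dim}}
Write $D=D(\eps)$. The constant functions give $D\ge1$. If $D=\infty$, apply the constructions below to arbitrarily large stars.

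For the upper bound, thin an $(\eps;1,C)$-star with $p=\min\{\eps^2/64,\eps/(16C)\}$. This gives an $(\eps;\eps/4,\eps/4)$-star, which is an $(\eps;\eps/2,0)$-star because $B_1\subseteq B_2$. Hence $p\,\st(\eps,C)/2\le D$.

For the lower bounds, take a normalized $(\eps;\eps/2,0)$-star of size $D$. Repeat each context $n=\max\{1,\lfloor\eps^{-2}/2\rfloor\}\ge\eps^{-2}/4$ times. Since $(n-1)\eps^2+n\eps^2/4\le1$, the result is an $(\eps;1,0)$-star. So $\st(\eps,C)\ge D/(4\eps^2)$.

The original star is also an $(\eps;0,\eps\sqrt D/2)$-star. Thinning it with $p=1/(2\sqrt D)$ gives an $(\eps;0,\eps)$-star of size at least $\sqrt D/4$. Repeating each of its contexts $\lfloor C/(2\eps)\rfloor$ times gives an $(\eps;0,C)$-star. This proves the second term when $C\ge2\eps$, and otherwise the first term dominates.

For the last claim, repeat each context of a normalized $(\eps;0,0)$-star $1+\lfloor\eps^{-2}\rfloor+\lfloor C/\eps\rfloor$ times.\qed

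\subsubsection{Proof of Proposition \ref{prop:red}}

\textbf{Step 1. The law of a batch.}
Condition on the history before epoch $q$, and fix $k$ and $\eps$. Within the epoch, the triples $(x_t,\pi_t,\xi_t)$ are i.i.d. Let
\[
\mu(U)=\PP(x_t\in U,\ \pi_t=k)\ \ge\ \tfrac1K\,P\{x\in U:k\in\cK_q(x)\}.
\]
For the analysis, continue the epoch indefinitely with the same rule and no further corruption. This does not change the batches that were actually completed.

Condition on everything up to the completion of batch $j-1$. If $\mu(U_{j-1})>0$, the contexts of batch $j$ are i.i.d.\ from $\mu(\cdot\mid U_{j-1})$, and its noises are independent of them. This is because membership in the batch does not depend on its own rewards. Definition \ref{def:cert} therefore applies. If $\mu(U_{j-1})=0$, set $U_j=U_{j-1}$. By (b), $\EE\mu(U_J)\le2^{-J}\le1/T$.

\textbf{Step 2. Fairness.}
There are at most $K(J+1)^3\le T^2$ choices of epoch, arm, scale and batch index. The context $x_t$ is independent of the intervals from earlier epochs. By (a) and a union bound, with probability at least $1-1/T$ all those intervals cover the true rewards at $x_t$, for all $t$. With uniform certifiers, they cover the true rewards everywhere.

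Where coverage holds, every arm of $\cK_{q+1}(x)$ is strictly better than every arm of $\cK_q(x)\setminus\cK_{q+1}(x)$. By induction, it is strictly better than every arm outside $\cK_{q+1}(x)$. Uniform play on $\cK_{q+1}(x)$ is therefore fair, and this set contains an optimal arm. Failures of coverage add at most $1$ to the regret.

\textbf{Step 3. Few contexts have long intervals.}
Consider a complete epoch $q$. Let $U^{(t)}$ be the latest set $U_j$ available before its round $t$, and let $U$ be the last set obtained in the epoch. Count the rounds with $\pi_t=k$ and $x_t\in U^{(t)}$. The sets decrease, so the expected count is at least $n_q\EE\mu(U)$.

At most $Jm(\eps)$ of the counted rounds belong to batches. The others come after batch $J$ is complete, and their expected number is at most $n_q\EE\mu(U_J)\le1$. Since $|I_{q,k}(x)|>18\eps$ implies $x\in U$,
\begin{equation}\label{eq:tail}
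\EE\,P\{x:k\in\cK_q(x),\ |I_{q,k}(x)|>18\eps\}\le\frac{K(Jm(\eps)+1)}{n_q}.
\end{equation}
This also holds, trivially, when $m(\eps)>T$.

\textbf{Step 4. Regret.}
Fix $\eps_0\in\cE$ and a context $x$ in epoch $q+1$ at which coverage holds. Put $\ell_k=|I_{q,k}(x)|$. A simple path of links joins the selected arm to an optimal arm, and the means of linked arms $j,k$ differ by at most $\ell_j+\ell_k$.

If both lengths are at most $18\eps_0$, the difference is at most $36\eps_0$, and it is zero unless $\gamma(x)\le36\eps_0$. Otherwise it is at most twice the larger length. Each arm lies on at most two links of the path, so the regret at $x$ is at most
\[
36K\eps_0\,\II\{\gamma(x)\le36\eps_0\}+4\sum_{k\in\cK_q(x)}\ \sum_{\eps\in\cE,\ \eps\ge\eps_0}36\eps\,\II\{\ell_k>18\eps\}.
\]
Now use Assumption \ref{as:margin}, \eqref{eq:tail}, $n_{q+1}=2n_q$ and then \eqref{eq:mono}:
\[
R_T\lesssim KT\eps_0^{1+\alpha}+K^2J^2\sum_{\eps\ge\eps_0}\eps\,m(\eps)
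\lesssim KT\eps_0^{1+\alpha}+(\log T)^4K^2\eps_0S_\Lambda(\eps_0).
\]

Choose the smallest $\eps_0\in\cE\cap(0,1/K]$ with $KS_\Lambda(\eps_0)\le T\eps_0^\alpha$. It is not the smallest element of $\cE$, since there Proposition \ref{prop:dim} gives $KS_\Lambda\ge T^2/8>T$. The inequality therefore fails at $\eps_0/2$. Thus $\Phi_T(\Lambda)\ge KT(\eps_0/2)^{1+\alpha}$, and the claim follows.

If no such $\eps_0$ exists, the largest element of $\cE\cap(0,1/K]$ gives $\Phi_T(\Lambda)\ge2^{-1-\alpha}K^{-\alpha}T$. The claim then follows from $R_T\le T$.\qed

\subsubsection{Proof of Proposition \ref{prop:cert}}

For the uniform certifier, let $N=N(1/T)$, and let $\varphi$ map each context to a fixed representative of its cell in the corresponding partition. For the other certifier, let $N=1$ and let $\varphi$ be the identity. Put
\[
z=\sqrt{2\log(4NT^4)},\quad r=z+1,\quad S=r^2\st(\eps,C/r^2),\quad m=\lceil144S\log T\rceil,\quad M=m+1.
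\]
By Lemma \ref{lem:mono}, $m$ has the required order. We may assume $m\le T$. Let $\rho(w)=r\|w\|_2+C\|w\|_\infty$, the support function of $\mathbb B=rB_2+CB_1$.

\textbf{Step 1. Weights.}
Given any list of $M$ contexts, let $A\subseteq[0,1]^M$ be the closure of the set of value vectors of $\cF$ on that list. It is compact and convex. For $i\in[M]$, $\sigma\in\{\pm1\}$, $\mathbf f\in A$ and $w\in\mathbb R^M$ with $w_i=0$, define
\[
b_i^\sigma(w)=\max_{\mathbf g\in A}(\sigma \mathbf g_i-w\cdot\mathbf g),\qquad
e_i^\sigma(w,\mathbf f)=b_i^\sigma(w)+w\cdot\mathbf f-\sigma\mathbf f_i+2\rho(w).
\]
Note that $e_i^\sigma(w,\mathbf f)\ge2\rho(w)\ge0$. For a family $W=(w^{i\sigma})_{i,\sigma}$ of such weights, let
\[
G(W)=\max_{\mathbf f\in A}\sum_{i,\sigma}e_i^\sigma(w^{i\sigma},\mathbf f).
\]
This function is convex, continuous and coercive. Let $W(A)$ be its minimizer of least Euclidean norm. This choice is unique, so permuting the list permutes $W(A)$ in the same way.

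\textbf{Step 2. The bound $\min G\le4M\eps$.}
We can write
\[
G(W)=\max_{\mathbf f\in A,\ \mathbf g^{i\sigma}\in A,\ v^{i\sigma}\in2\mathbb B}\ \sum_{i,\sigma}\Big[\sigma(\mathbf g_i^{i\sigma}-\mathbf f_i)+w^{i\sigma}\cdot(\mathbf f-\mathbf g^{i\sigma}+v^{i\sigma})\Big].
\]
The sum is affine in $W$ and jointly affine in the maximizing variables, which range over a compact convex set. Exchange the minimum and the maximum. The infimum over $W$ is $-\infty$ unless $\mathbf g^{i\sigma}-\mathbf f$ agrees with $v^{i\sigma}$ outside coordinate $i$, for all $i,\sigma$. Hence
\[
\min G=\max_{\mathbf f\in A}\sum_{i,\sigma}\omega_i^\sigma(\mathbf f),\qquad
\omega_i^\sigma(\mathbf f)=\max\{\sigma(\mathbf g_i-\mathbf f_i):\mathbf g\in A,\ (\mathbf g_j-\mathbf f_j)_{j\ne i}\in2\mathbb B\}.
\]

Fix $\mathbf f$, $\sigma$ and $u\in[\eps,1]$. Approximate $\mathbf f$ and the maximizers $\mathbf g$ by members of $\cF$. The indices with $\omega_i^\sigma(\mathbf f)>u$ then form a $(u;3r,2C)$-star. By Lemma \ref{lem:thin} with $p=1/(36r^2)$ and Lemma \ref{lem:mono}(i), their number is at most
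\[
72r^2\st(u,C/r^2)\le144S\eps/u .
\]
Since $0\le\omega_i^\sigma\le1$ and $\eps\ge1/T$,
\[
\sum_i\omega_i^\sigma(\mathbf f)\le M\eps+\int_\eps^1\frac{144S\eps}{u}\,du\le2M\eps .
\]
Summing over the two signs proves the bound.

\textbf{Step 3. The interval.}
For a query $x$, form $A$ from the list $\varphi(x_1),\dots,\varphi(x_m),\varphi(x)$. Let $w^\sigma$ be the weights that $W(A)$ assigns to position $M$. They are supported on the first $m$ coordinates. Set
\[
Z^\sigma=b_M^\sigma(w^\sigma)+w^\sigma\cdot y+\rho(w^\sigma),\qquad
I(x)=\big[-Z^{-}-1/T,\ Z^{+}+1/T\big].
\]

Let $\mathbf f\in A$ be the value vector of the true function. On the first $m$ coordinates, $y-\mathbf f=\xi+c+\zeta$, where $|\zeta_j|\le1/T$ and hence $\|\zeta\|_2\le1$. Consider the event
\begin{equation}\label{eq:noise}
|w^\sigma\cdot\xi|\le z\|w^\sigma\|_2\quad\text{for both signs }\sigma.
\end{equation}
On this event $|w^\sigma\cdot(y-\mathbf f)|\le\rho(w^\sigma)$, whatever the attack. Therefore
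\[
\sigma\mathbf f_M\le Z^\sigma\le\sigma\mathbf f_M+e_M^\sigma(w^\sigma,\mathbf f).
\]
It follows that $f(x)\in I(x)$ and $|I(x)|\le e_M^++e_M^-+2\eps$.

The weights depend only on contexts, so \eqref{eq:noise} fails with probability at most $4e^{-z^2/2}=1/(NT^4)$. This proves (a). In the uniform case, the weights depend on $x$ only through $\varphi(x)$. A union bound over its $N$ values proves uniformity.

\textbf{Step 4. Length.}
Draw $x\sim Q$ independently. The list is then exchangeable. By the equivariance in Step 1 and the bound in Step 2,
\[
\EE(e_M^++e_M^-)=\frac1M\,\EE\sum_{i,\sigma}e_i^\sigma(w^{i\sigma},\mathbf f)\le4\eps .
\]
By Markov's inequality, $e_M^++e_M^->16\eps$ with probability at most $1/4$. Adding the probability that \eqref{eq:noise} fails proves (b).\qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

\textbf{Step 1. The instance.}
Fix $\eps\le1/K$. Take a normalized $(\eps;1,C)$-star with contexts $z_1,\dots,z_m$, where $m=\min\{\st(\eps,C),\lfloor T/(32K)\rfloor\}\ge1$. Include coordinate $i$ in the $\ell_2$ part of $g_i-f$, and average both parts over repeated contexts. This gives functions $u_i,v_i$ on the star, with $g_i-f=u_i+v_i$ and
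\[
\sum_{j=1}^mu_i(z_j)^2\le2,\qquad\sum_{j=1}^m|v_i(z_j)|\le C .
\]
Set $u_i(\bot)=v_i(\bot)=0$, and put
\[
\ell=2+\log T,\quad\theta=\frac1{4\ell},\quad\eta=\theta\eps,\quad p=\eta^\alpha,\quad t_0=\min\{T,\lfloor mK/p\rfloor\}.
\]
Let $P$ draw a uniformly random entry of $(z_1,\dots,z_m)$ with probability $p$, and $\bot$ otherwise. Away from $\bot$, let $f_k=f/2+(K-k)\eta$. These functions lie in $\cF$ by Assumption \ref{as:convex}. Assumption \ref{as:margin} holds because $\gamma=\eta$ on the star.

Fix a realized-fair policy, and let $\PP_0$ be its law on this instance with no attack. Let $\tau$ be the first round with $x_t\ne\bot$ and $p_t(\cdot\mid x_t)$ not uniform. We will show that $\PP_0(\tau\le t_0)\le1/4$. That event is covered by the events
\[
E_{ik}=\{\tau\le t_0,\ x_\tau=z_i,\ p_\tau(k\mid z_i)\ne p_\tau(k+1\mid z_i)\},\qquad i\in[m],\ k\in[K-1].
\]

\textbf{Step 2. A disguised tie.}
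Fix $i$ and $k$. Let $k'=k+1$ if $g_i(z_i)>f(z_i)$, and $k'=k$ otherwise. Replace $f_{k'}$ by $f_{k'}+\theta(g_i-f)$, which lies in $\cF$ because $\theta\le1/2$. Arms $k$ and $k+1$ now tie at $z_i$. Let the attacker add $-\theta v_i(x_t)$ whenever $k'$ is pulled, as long as the budget permits. Call the resulting law $\PP_1$. Fairness gives $\PP_1(E_{ik})\le1/T$.

Let $\chi_t=\II\{t<\tau,\ \pi_t=k'\}$. Under $\PP_0$, define
\[
V=\sum_{t\le t_0}\chi_t\Big(\frac{u_i(x_t)^2}{4}+\frac{|v_i(x_t)|}{2C}\Big),\quad
Z=\theta\sum_{t\le t_0}\chi_tu_i(x_t)\xi_t,\quad
H=\theta^2\sum_{t\le t_0}\chi_tu_i(x_t)^2,
\]
omitting the term with $v_i$ if $C=0$.

Each summand of $V$ lies in $[0,1]$. Play on the star is uniform before $\tau$, so each summand has conditional mean at most $p/(mK)$ given the earlier rounds. Hence $\EE_0e^V\le e^{e-1}$, and $\PP_0(V>\ell)\le1/T$.

On $\{V\le\ell\}$ we have $H\le1/(4\ell)$. Since $\EE_0\exp(-\lambda Z-\lambda^2H/2)=1$, Markov's inequality with $\lambda=3\ell$ gives
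\[
\PP_0(Z<-3/4,\ V\le\ell)\le e^{-9\ell/8}\le1/T .
\]

Consider a history stopped at the arrival of $x_\tau$ and lying in $E_{ik}\cap\{V\le\ell,\ Z\ge-3/4\}$. Along it, the attack has cost at most $2\theta C\ell\le C$, so it has not been cut off. The likelihood ratio of $\PP_1$ to $\PP_0$ is therefore $e^{Z-H/2}\ge e^{-1}$. It follows that
\[
\PP_0(E_{ik})\le e\,\PP_1(E_{ik})+2/T\le5/T .
\]
There are at most $mK\le T/32$ such events, so $\PP_0(\tau\le t_0)\le1/4$.

\textbf{Step 3. Regret.}
Each round before $\tau$ with $x_t\ne\bot$ has expected regret $(K-1)\eta/2$. The expected number of these rounds up to $t_0$ is
\[
\sum_{t\le t_0}\big[p\,\PP_0(\tau\ge t)-\PP_0(\tau=t)\big]\ge\tfrac34pt_0-\tfrac14 .
\]
Moreover, $pt_0\ge\min\{pT,mK/2\}\ge\min\{pT,K\st(\eps,C)\}/128$. Hence
\[
1+R_T\gtrsim K\eta\min\{T\eta^\alpha,K\st(\eps,C)\}.
\]
Substitute $\eta=\eps/(4\ell)$ and take the supremum over $\eps$.\qed

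\subsubsection{Proof of Corollary \ref{cor:ex}}

We show that $D(\eps)\lesssim\eps^{-a}$, and that there is an $(\eps;0,0)$-star of size $\gtrsim\eps^{-a}$.

\emph{H\"older and Sobolev classes.} By the Sobolev embedding theorem, both classes lie in a $\beta$-H\"older ball of fixed radius. Partition $[0,1]^d$ into cubes whose side is a small multiple of $\eps^{1/\beta}$. Lemma \ref{lem:rank}, applied with Taylor polynomials on each cube, gives $D(\eps)\lesssim\eps^{-d/\beta}$. A smooth bump of height $\eps$ and width $h$ has H\"older and Sobolev seminorms $O(\eps h^{-\beta})$. Disjoint bumps with $h\asymp\eps^{1/\beta}$, together with $f=0$, give the required star. Both classes are uniformly H\"older continuous, so $\log N(1/T)\lesssim\log T$.

\emph{Monotone class.} The contexts of an $(\eps;\eps/2,0)$-star are distinct; list them in increasing order. If $g_i(x_i)\ge f(x_i)+\eps$ and $x_i$ is not last, then
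\[
f(x_{i+1})\ge g_i(x_{i+1})-\eps/2\ge f(x_i)+\eps/2 .
\]
At most $2/\eps$ indices can satisfy this. Downward deviations are treated in the same way, so $D(\eps)\le4/\eps+2$. Conversely, let $f(x_i)=(i-1)\eps$ for $i\le\lfloor1/\eps\rfloor$. Any one of these values can be raised by $\eps$ without breaking monotonicity.

For this class $N(1/T)$ is infinite. However, take $\varphi$ to be the identity in the proof of Proposition \ref{prop:cert}. Given the batch, the set $A$ depends only on the position of $x$ relative to $x_1,\dots,x_m$, or on whether $x=\bot$. There are at most $2T+2$ possibilities, so that proof gives a uniform certifier with $N=2T+2$.

In each case, Proposition \ref{prop:dim} gives $\st(\eps,C)\asymp\eps^{-2-a}+C\eps^{-1-a}$. Balancing each term against $T\eps^\alpha$ evaluates $\Phi_T(1)$, and the upper and lower bounds give the stated rate.

Finally, the Sobolev class has an $\eta$-net in the supremum norm with logarithmic size $O(\eta^{-d/\kappa})$ \cite{bs67}. For rewards in $[0,1]$, Exp4 has regret $O(\sqrt{KT\log n})$ against $n$ policies \cite{auer02}. Run it on the greedy policies of all $K$-tuples from the net, with rewards clipped at a level of order $\sqrt{\log T}$ and rescaled. Its regret is $\widetilde O(T\eta+\sqrt{T\eta^{-d/\kappa}})$. Take $\eta=T^{-\kappa/(2\kappa+d)}$.\qed

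\subsection{Proofs in Section \ref{sec:unif}}

\subsubsection{Proof of Theorem \ref{thm:sym}}
By Proposition \ref{prop:red}, it suffices to build a uniform $\eps$-certifier of size $\lesssim S_\Lambda(\eps)$. Let $\mathcal H=\{g-1/2:g\in\cF\}$. This class is convex and satisfies $\mathcal H=-\mathcal H$.

\textbf{Step 1. Cells.}
We first find $N'$ disjoint cells of diameter at most $4\eps$, with $\log N'\lesssim\Lambda(\eps)$, whose union contains a fresh $x\sim Q$ with probability at least $3/4$. If $\log N(\eps)\le D(\eps)\log T$, use the partition that defines $N(\eps)$.

Otherwise, reserve the first $n=4D(\eps)$ contexts of the batch as anchors. Proposition \ref{prop:dim} gives $n\lesssim S_\Lambda(\eps)$, and we may assume $n\le T$. Write $h_0\in\mathbb R^n$ for the values of $h\in\mathcal H$ at the anchors.

Among the $n+1$ exchangeable points consisting of the anchors and $x$, call a point \emph{exposed} if some $h\in\mathcal H$ has absolute value at least $\eps$ there and Euclidean norm at most $\eps/2$ on the others. The exposed points form an $(\eps;\eps/2,0)$-star with $f=1/2$. So $x$ is exposed with probability at most $D(\eps)/(n+1)\le1/4$.

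Suppose that $x$ is not exposed. Shrinking $h$ towards $0$ shows that $h(x)-2\|h_0\|_2\le\eps$ for all $h\in\mathcal H$. By the minimax theorem and symmetry, some $\lambda\in2B_2$ satisfies
\[
\sup_{h\in\mathcal H}|h(x)-\lambda\cdot h_0|\le\eps .
\]
Take an $(\eps/\sqrt n)$-net of $2B_2$ of size $N'\le(1+4\sqrt n/\eps)^n$. For each $\lambda$ in the net, form the cell
\[
\Big\{x':\sup_{h\in\mathcal H}|h(x')-\lambda\cdot h_0|\le2\eps\Big\},
\]
and remove overlaps in a fixed order. Since $\|h_0\|_2\le\sqrt n/2$, the cells contain every unexposed $x$. Each has diameter at most $4\eps$, and $\log N'\lesssim D(\eps)\log T$.

\textbf{Step 2. Intervals.}
Put $r=\sqrt{2\log(2N'T^4)}$ and $S=r^2\st(\eps,C/r^2)\lesssim S_\Lambda(\eps)$. Use $m'=\lceil32S\rceil$ further observations, with responses $y$, and write $h_1$ for the values of $h$ at their contexts. For each nonempty cell $\Gamma$, let $w_\Gamma$ minimize
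\[
L_\Gamma(w)=\sup_{x'\in\Gamma,\ h\in\mathcal H}|h(x')-w\cdot h_1|+r\|w\|_2+C\|w\|_\infty .
\]
On $\Gamma$, output the interval with center $\frac12+w_\Gamma\cdot(y-\frac12\mathbf 1)$ and half-length $L_\Gamma(w_\Gamma)$. Outside the cells, output $[0,1]$.

All these intervals cover the true function if $|w_\Gamma\cdot\xi|\le r\|w_\Gamma\|_2$ for every cell. The weights do not depend on $\xi$, so this fails with probability at most $2N'e^{-r^2/2}=T^{-4}$.

\textbf{Step 3. Length.}
Consider the $m'+1$ exchangeable points consisting of the new contexts and $x$. Now call a point exposed if some $h\in\mathcal H$ has absolute value at least $\eps$ there and lies in $rB_2+CB_1$ on the others. By Lemma \ref{lem:thin} with $p=1/(4r^2)$, at most $8S$ points are exposed. So $x$ is exposed with probability at most $1/4$.

If $x$ is not exposed, the minimax theorem gives
\[
\min_w\Big[\sup_{h\in\mathcal H}\big(h(x)-w\cdot h_1\big)+r\|w\|_2+C\|w\|_\infty\Big]
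=\sup\{h(x):h\in\mathcal H,\ h_1\in rB_2+CB_1\}\le\eps .
\]
Here we apply the theorem to the closure of the set of vectors $(h_1,h(x))$. Taking the closure does not change the right side, because shrinking such a vector towards $0$ moves $h_1$ into the interior of $rB_2+CB_1$.

If $x$ also lies in a cell $\Gamma$, then $L_\Gamma(w_\Gamma)\le\eps+4\eps$. Thus $|I(x)|\le10\eps$ with probability at least $1/2$.\qed

\subsubsection{A Lower Bound on Hypercubes}

\begin{lemma}\label{lem:cube}
Let $K=2$, $\alpha=0$, $d\ge256$ and $0<\eta\le1/2$. Suppose that $\cX$ contains $n$ disjoint copies of $\{-1,1\}^d$. Suppose also that, for all $0<\sigma\le\eta/d$ and $\nu_1,\dots,\nu_n\in\{-1,1\}^d$, some member of $\cF$ equals $\frac12+\sigma\nu_l\cdot x$ on copy $l$ for every $l$. Then
\[
\Ru\ge2^{-10}\min\{\eta T,\;d\sqrt{nT}\}.
\]
\end{lemma}

\begin{proof}
Let $P$ be uniform on the union of the copies, and let $\sigma=\min\{\eta/d,\sqrt{n/T}/16\}$. Draw the $\nu_l$ independently and uniformly. Let $f_1$ be the corresponding function, let $f_2=\frac12-\sigma d/2$, and use no attack. On copy $l$,
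\[
f_1(x)-f_2(x)=\sigma(\nu_l\cdot x+d/2).
\]

Write $\mu$ for the uniform measure on the cube. Sets $A_1,A_2$ at Hamming distance at least $s$ satisfy
\begin{equation}\label{eq:conc}
\mu(A_1)\mu(A_2)\le e^{-s^2/d}.
\end{equation}
Indeed, let $\phi$ be the distance to $A_1$. The bounded differences inequality \cite{mcd89} gives $\EE e^{\lambda(\phi-\EE\phi)}\le e^{\lambda^2d/8}$ for all real $\lambda$. So $\mu(A_1)\mu(A_2)e^{\lambda s}\le\EE e^{-\lambda\phi}\,\EE e^{\lambda\phi}\le e^{\lambda^2d/4}$ for $\lambda>0$. Take $\lambda=2s/d$.

Fix a uniformly fair policy, a round $t$ and a copy $l$. Let $\Gamma$ be the set of points in copy $l$ with $p_t(1\mid x)>1/2$, and let
\[
E=\{\mu(\Gamma)\ge1/2,\ \text{and }\nu_l\cdot x>-d/2\text{ for all }x\in\Gamma\}.
\]
On $E$, the point $-\nu_l$ has Hamming distance more than $d/4$ from $\Gamma$.

Let $\PP$ be the joint law of the sign vectors and the history. Let $\PP'$ be the same law when the mean of arm 1 on copy $l$ is replaced by $1/2$. Under $\PP'$, the vector $\nu_l$ is independent of $\Gamma$, so \eqref{eq:conc} gives $\PP'(E)\le2e^{-d/16}$. The chain rule gives $\mathrm{KL}(\PP\,\|\,\PP')\le T\sigma^2d/(2n)\le d/512$. By the data processing inequality,
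\[
\PP(E)\le\frac{d/512+\log2}{d/16-\log2}\le\frac14 .
\]
Uniform fairness makes the second condition in $E$ hold with probability at least $1-1/T$. Hence $\PP(\mu(\Gamma)<1/2)\ge1/2$.

When $\mu(\Gamma)<1/2$, the points outside $\Gamma$ with $\nu_l\cdot x\ge-d/4$ have measure at least $1/2-e^{-d/32}\ge1/4$. At each of them the expected regret is at least $\sigma d/8$. Averaging over $l$ and summing over $t$ gives Bayes regret at least $T\sigma d/64$.
\end{proof}

The proof uses fairness only on the support of $P$.

\subsubsection{Proof of Theorem \ref{thm:linear}}
Lemma \ref{lem:rank} gives $D(\eps)<2(d+1)$. Let $d'\in(d/2,d]$ be a power of two, and let $z_1,\dots,z_{d'}$ be vertices of the cube whose first $d'$ coordinates form a Hadamard matrix. For $\eps\le1/2$, put
\begin{equation}\label{eq:had}
f=\frac12,\qquad g_i(x)=\frac12+\frac{\eps}{d'}\sum_{j\le d'}z_{ij}x_j .
\end{equation}
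These form an $(\eps;0,0)$-star, so $\st(\eps,C)\asymp d/\eps^2+dC/\eps$. Hence $\Phi_T(1)\asymp\min\{T,\sqrt{dT}+dC\}$, and Theorems \ref{thm:upper} and \ref{thm:lower} give $\Rr$.

Every slope vector has $\ell_1$ norm at most $1/2$, so $\Lambda=\log(TN(1/T))\lesssim d\log T$. Then $S_\Lambda(\eps)\lesssim d^2\eps^{-2}\log T+dC/\eps$, and Theorem \ref{thm:upper} gives the upper bound on $\Ru$. The lower bound follows from $\Ru\ge\Rr$ and, when $d\ge256$, from Lemma \ref{lem:cube} with $n=1$ and $\eta=1/2$.\qed

\subsubsection{Proof of Theorem \ref{thm:range}}

\emph{Necessity.} Since $\Rr\le\Ru$, we have $a\le a'$. By Theorem \ref{thm:lower}, $\Phi_T(1)=\widetilde O(T^{(1+a)/(2+a)})$. For each $\eps\le1/2$, there is therefore a horizon $T'=\widetilde O(\eps^{-2-a})$ with $\Phi_{T'}(1)<2\eps T'$. By the definition of $\Phi_{T'}(1)$, this forces $2\st(\eps,0)<T'$.

Thus $\st(\eps,0)=\widetilde O(\eps^{-2-a})$, and Proposition \ref{prop:dim} gives $D(\eps)=\widetilde O(\eps^{-a})$. In Theorem \ref{thm:sym} we then have $S_\Lambda(\eps)=\widetilde O(\eps^{-2-2a})$. So $\Ru=\widetilde O(T^{(1+2a)/(2+2a)})$, which means $a'\le2a$.

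\emph{Sufficiency.} Let $a\le a'\le2a$. For $j\ge1$, put
\[
d_j=\big\lceil256\cdot2^{j(a'-a)}\big\rceil,\qquad n_j=\big\lceil2^{j(2a-a')}\big\rceil .
\]
Then $n_jd_j\asymp2^{ja}$ and $n_jd_j^2\asymp2^{ja'}$. Let $\cX$ be a disjoint union of levels $j\ge1$, where level $j$ consists of $n_j$ copies of $\{-1,1\}^{d_j}$. Let $\cF$ consist of the $[0,1]$-valued functions that equal $\theta_0+\theta_{jl}\cdot x$ on copy $l$ of level $j$, with a common intercept $\theta_0$ and $\|\theta_{jl}\|_1\le2^{-j}$. This class is symmetric and satisfies Assumption \ref{as:convex}.

On the union of the levels with $2^{-j}\le\eps/16$, any difference of two members is within $\eps/8$ of a constant. Apply Lemma \ref{lem:rank} to this union and to each remaining copy. This gives $D(\eps)\lesssim\eps^{-a}$. For $\eps\le1/2$, use construction \eqref{eq:had} in each copy of the level with $\eps\le2^{-j}<2\eps$, extending each $g_i$ by $1/2$ outside its copy. This gives $D(\eps)\gtrsim\eps^{-a}$. Hence $\st(\eps,0)\asymp\eps^{-2-a}$, and Theorems \ref{thm:upper} and \ref{thm:lower} give $\Rr=\widetilde\Theta(T^{(1+a)/(2+a)})$.

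The levels with $2^{-j}\le\eps/2$ together have diameter at most $\eps$. Covering the other levels by singletons gives $\log N(\eps)\lesssim\eps^{-(a'-a)}+\log(1/\eps)$. In Theorem \ref{thm:sym} we then have $S_\Lambda(\eps)=\widetilde O(\eps^{-2-a'})$, so $\Ru=\widetilde O(T^{(1+a')/(2+a')})$.

Finally, apply Lemma \ref{lem:cube} to a level with $\eta=2^{-j}\asymp T^{-1/(2+a')}$. It gives
\[
\Ru\gtrsim\min\{2^{-j}T,\ 2^{ja'/2}\sqrt T\}\asymp T^{(1+a')/(2+a')},
\]
which completes the proof.\qed

\end{document}
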